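# Reinforced renewal processes with finite range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find all exchangeable sequences of holding times, with an everywhere positive random survival function, whose predictive hazard at each age, given right censored data, depends only on the observations within a fixed distance of that age. No form is assumed for the updating rule. The property holds if and only if the random hazard measure is an independent sum of a nonrandom measure, components carried by disjoint fixed blocks, and a Poisson process of clusters, where blocks and clusters have uniformly bounded diameter and the clusters satisfy a singularity condition. Hence a prior on densities with this property splits into independent blocks, and if it is also homogeneous in time it learns nothing. Without densities, we exhibit a homogeneous process of finite range that does learn, has explicit predictive distributions and produces no ties.

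*Keywords:* Reinforced processes; Exchangeability; Right censoring; Neutral to the right priors; Cumulant measures; Bayesian nonparametrics

## 1. Introduction

Reinforcement, as in Coppersmith and Diaconis (1986), allows a Bayesian model to be specified through its predictions. Muliere, Secchi and Walker (2003) carried this programme to continuous time. They attach a Pólya urn to every instant of a clock, obtain exchangeable holding times directed by the beta-Stacy process of Walker and Muliere (1997), and assemble such clocks into mixtures of semi-Markov processes. Their predictions are explicit because each urn learns only from its own draws. For the same reason, a failure at age $t$ raises the predictive hazard at $t$ and at no neighbouring age, and the holding times have ties.

We ask what becomes possible when each urn may consult the urns within distance $h$, in any way compatible with exchangeability. We assume throughout that the random survival function never vanishes and that the rule applies to right censored as well as complete observations. Theorem 8 gives the answer for every $h$: the hazard measure consists of a nonrandom part, independent fixed blocks and singular Poisson clusters. The proof rests on Theorem 6, which decides when two arbitrary sets of ages never exchange information.

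The results show how little local smoothing is available to a Bayesian.

- If the window shrinks to zero as the sample grows, the prior is neutral to the right (Corollary 3).
- If the prior is carried by densities and the window is bounded, the hazard measure is independent across the cells of a fixed partition into bounded sets (Corollary 9).
- If such a prior is also homogeneous in time, the holding times are independent and exponential (Corollary 10).

Ties, on the other hand, can be avoided, by spreading the reinforcement over a Cantor set.

Earlier work treats either $h=0$ or rules of a prescribed form. The case $h=0$ leads to the neutral to the right priors of Doksum (1974), whose structure is given by Kingman (1967). For related predictive characterizations, which do not use censoring, see Walker and Muliere (1999), Dey et al. (2003) and Dempsey and McCullagh (2017). West (1991) and Battiston and Cappello (2025) show that the usual kernel density estimators are not Bayesian predictive rules, and Fong and Lehmann (2022) obtain smooth predictions for censored data by giving up exchangeability. Closest in spirit are Sariev and Savov (2024), who find a block part and a singular part in exchangeable urns with *linear* reinforcement. Baddeley et al. (1996) show that Poisson cluster point processes are typically not Markov with finite range. Infinitely divisible hazard measures are studied as priors by Brück (2025); here the Poisson structure is a conclusion. We know of no earlier classification for $h>0$.

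Section 2 defines the range and restates it as an independence property of posteriors. Section 3 expresses that property through cumulant measures. Section 4 proves the two theorems and their consequences. Section 5 contains examples, including one showing that censoring cannot be left out of the hypothesis.

## 2. The range of a reinforced renewal process

Let $\{\tau_n\}$ be an exchangeable sequence with values in $T=(0,\infty)$ and directing random distribution $F$. We assume that, almost surely, $S(t)=F(t,\infty)>0$ for all $t$. The *hazard measure* $\Lambda$ is defined by $\Lambda(0,t]=-\log S(t)$, and $\Lambda_B$ denotes its restriction to $B$. Thus

$$F(\mathrm dt)=\rho(t)\Lambda(\mathrm dt),\qquad \rho(t)=S(t-)\,\frac{1-e^{-\Lambda\{t\}}}{\Lambda\{t\}}>0, \tag{1}$$

where the fraction is $1$ if $\Lambda\{t\}=0$. Let $m_n$ be the law of $(\tau_1,\dots,\tau_n)$ and put $m=m_1$. Let $P_x$ be a conditional law of $\Lambda$ given $(\tau_1,\dots,\tau_n)=x$, symmetric in $x$. The case $n=0$ gives the prior $P$.

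A *record* $(x,c)$ consists of failure times $x\in T^n$ and a finite list $c$ of censoring times in $T$. Its posterior $P_{x,c}$ is proportional to $\prod_jS(c_j)\,P_x$. For $0\le s<t$, the predictive probability that a new unit of age $s$ survives age $t$ is

$$q_{x,c}(s,t)=E_{x,c}S(t)\,/\,E_{x,c}S(s).$$

The number at risk at age $r$ is $Y(r)=\#\{i:x_i\ge r\}+\#\{j:c_j\ge r\}$. The *trace* of the record on an interval consists of the failure times in that interval, with multiplicities, and the restriction of $Y$ to it. In urn language, it lists the draws made from the urns of that interval. Intervals are understood to be intersected with $T$.

We say that the process has *range* $h\ge0$ if, for all $s<t$, there is a function $\Phi_{s,t}$ such that, for every $n$ and $c$,

$$q_{x,c}(s,t)=\Phi_{s,t}\big(\text{trace of }(x,c)\text{ on }(s-h,t+h]\big)\qquad\text{for }m_n\text{-a.e. }x. \tag{2}$$

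We do not require $h$ to be minimal. The beta-Stacy rule, whose predictive hazard is

$$\frac{\alpha(\mathrm dr)+\sum_i\delta_{x_i}(\mathrm dr)}{\beta(r)+\alpha\{r\}+Y(r)},$$

has range $0$.

Two disjoint Borel sets $U,V\subset T$ are *separated* if, for every $n\ge0$ and $c$, the measures $\Lambda_U$ and $\Lambda_V$ are independent under $P_{x,c}$ for $m_n$-a.e. $x$.

To pass from one family of posteriors to another we use two copies of $\Lambda$, a device familiar from correlation inequalities (Ginibre, 1970). Let $Q$ be a law for $\Lambda$ and let $f,g$ be bounded functions of $\Lambda$. A $Q$-integrable weight $W\ge0$ *decorrelates* $f$ and $g$ if $Q[W]\,Q[Wfg]=Q[Wf]\,Q[Wg]$. Its *double* is the function $W(\Lambda)W(\Lambda')$.

**Lemma 1.** *Let $\mathscr W$ be a class of bounded weights that contains $1$ and is closed under products, and let $\mathscr G$ be the sigma-field generated by their doubles. If every member of $\mathscr W$ decorrelates $f$ and $g$, so does every weight whose double is $\mathscr G$-measurable.*

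**Proof.** Put $\Delta=(f(\Lambda)-f(\Lambda'))(g(\Lambda)-g(\Lambda'))$. The $Q\otimes Q$-integral of $\Delta$ times the double of $W$ is $2(Q[W]Q[Wfg]-Q[Wf]Q[Wg])$. By the monotone class theorem, the hypothesis says that $\Delta$ has conditional mean zero given $\mathscr G$. □

**Lemma 2.** *The following are equivalent.*

(a) *The process has range $h$.*

(b) *For all $s<t$ there is $n_0$ such that (2) holds for the records with $Y(s)\ge n_0$, with $\Phi_{s,t}$ allowed to depend also on the total number of units.*

(c) *For every $a>0$, the sets $(0,a]$ and $(a+h,\infty)$ are separated.*

**Proof.** Clearly (a) implies (b). Assume (b), fix $a,n,c$, and put $b=a+h$ and $Q=P_{x,c}$. Let

$$f=\prod_{i=1}^kS(c_i'),\qquad g_j=\prod_{i=1}^j\frac{S(t_i)}{S(b)},\qquad g=g_r,$$

where each $c_i'\le a$ is rational or equal to $a$, and $t_1,\dots,t_r>b$ are rational. For $l\ge r$, the ratio $Q[S(b)^lfg_j]/Q[S(b)^lfg_{j-1}]$ is the prediction $q(b,t_j)$ from an enlarged record. The added units are censored at the $c_i'$, at $t_1,\dots,t_{j-1}$, and $l-j$ times at $b$.

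The times $c_i'$ leave no trace on $(a,t_j+h]$. So for all $l$ from some $l_0$ on, and a.e. $x$, the ratio is unchanged when the $c'_i$ are all replaced by a small rational $\varepsilon$. Letting $\varepsilon\downarrow0$, it is unchanged when $f$ is replaced by $1$. Multiplying over $j$ shows that $S(b)^l$ decorrelates $f$ and $g$ for $l\ge l_0$.

Apply Lemma 1 to $Q$ reweighted by $S(b)^{l_0}$, with $\mathscr W$ the powers of $S(b)$ and with the weight $S(b)^{-l_0}$. It gives $Q[fg]=Q[f]Q[g]$. The functions $f$ and $g$ form countable multiplicative classes that generate the sigma-fields of $\Lambda_{(0,a]}$ and $\Lambda_{(b,\infty)}$. This proves (c).

Assume (c). Under almost every posterior, the restrictions of $\Lambda$ to $(0,s-h]$, $(s,t]$ and $(t+h,\infty)$ are then mutually independent. Trim a record by deleting the units that leave by age $s-h$ and censoring at $t+h$ those that leave after $t+h$. The trimmed record $(x',c')$ is determined, up to order, by the trace.

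Fix which coordinates of $x$ lie before, in and after the window. For each coordinate outside the window choose a Borel set $B_i$ on the appropriate side. Then

$$\prod_iF(B_i)\prod_jS(c_j)=G\prod_jS(c_j'),$$

where $G$ is a bounded function of $\Lambda$ off the window. Under $P_{x',(c',s)}$ the variable $G$ is independent of $S(t)/S(s)$. Therefore

$$E_{x'}\Big[S(t)\prod_iF(B_i)\prod_jS(c_j)\Big]=q_{x',c'}(s,t)\,E_{x'}\Big[S(s)\prod_iF(B_i)\prod_jS(c_j)\Big]$$

for a.e. $x'$. Since the $B_i$ are arbitrary, $q_{x,c}(s,t)=q_{x',c'}(s,t)$ for a.e. $x$. This is (a). □

**Corollary 3.** *Suppose that for records of $k$ units (2) holds with a function $\Phi_{s,t,k}$ and a half-width $h_k$, where $h_k\to0$. Then $F$ is neutral to the right, that is, $\Lambda$ has independent increments.*

**Proof.** Condition (b) holds for every $h>0$. So $\Lambda_{(0,a]}$ is independent of $\Lambda_{(a+h,\infty)}$ for all $h>0$, and hence of $\Lambda_{(a,\infty)}$. □

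## 3. The cumulant representation

Numbers at risk are integer valued and decrease with age. We now replace them by functions that can be varied freely.

By the Borel–Cantelli lemma there is a nonrandom $w:T\to(0,1]$, constant on each $(k-1,k]$, such that $\xi(\mathrm dt)=w(t)\Lambda(\mathrm dt)$ is almost surely finite. Write $\xi(y)=\int y\,\mathrm d\xi$. Let $\mathscr Y$ be the set of bounded Borel functions on $T$ with positive infimum. Put $Q_x=\prod_i\{w(x_i)/\rho(x_i)\}\,P_x$. By (1),

$$\xi^{\otimes n}(\mathrm dx)\,P(\mathrm d\Lambda)=m_n(\mathrm dx)\,Q_x(\mathrm d\Lambda). \tag{3}$$

For $y\in\mathscr Y$ define

$$Z_x(y)=\int e^{-\xi(y)}\,\mathrm dQ_x,\qquad P_x^y=e^{-\xi(y)}Q_x/Z_x(y),$$

omitting the subscript when $n=0$. We discard an $m_n$-null set of $x$, outside which $\xi$ is $P_x$-a.s. finite and $0<Z_x(y)<\infty$ for all $y\in\mathscr Y$. Each $Z_x$ is then real analytic along every closed segment of $\mathscr Y$. The moment measures of $\xi$ under $P^y$ are finite, and equal

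$$M_n^y(\mathrm dx)=\frac{Z_x(y)}{Z(y)}\,m_n(\mathrm dx). \tag{4}$$

**Lemma 4.** *Disjoint Borel sets $U,V$ are separated if and only if, for all $n\ge0$, all $y\in\mathscr Y$ and all bounded Borel $u,v\ge0$ vanishing off $U$ and $V$ respectively,*

$$Z_x(y+u+v)\,Z_x(y)=Z_x(y+u)\,Z_x(y+v)\qquad\text{for }m_n\text{-a.e. }x. \tag{5}$$

**Proof.** Countably many $u,v$ determine a joint Laplace functional. So (5) says that $\Lambda_U$ and $\Lambda_V$ are independent under $P_x^y$ for a.e. $x$.

Given $x$, let $\mathscr W_1$ consist of the finite products of the variables $S(c)$, with $c$ rational, and $F\{x_i\}$. Define $\mathscr W_2$ in the same way, with $\Lambda\{x_i\}S(\lceil x_i\rceil)$ in place of $F\{x_i\}$. All these weights are bounded.

The doubles of the $S(c)$ determine $\Lambda+\Lambda'$. Writing $z=\Lambda\{x_i\}$ and $z'=\Lambda'\{x_i\}$, the remaining doubles then determine $(1-e^{-z})(1-e^{-z'})$ in the first case and $zz'$ in the second. Hence both classes of doubles generate the same sigma-field $\mathscr G_x$, that of $\Lambda+\Lambda'$ and the unordered pairs $\{\Lambda\{x_i\},\Lambda'\{x_i\}\}$. By (1), the laws $P_{x,c}$ and $P_x^y$ are all equivalent, and their mutual densities have $\mathscr G_x$-measurable doubles.

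Restrict (3), at order $n+1$, to the set $\{x_{n+1}=x_i\}$. For a.e. $x$ such that $\Lambda\{x_i\}Q_x\ne0$, this shows that $\Lambda\{x_i\}Q_x$ is proportional to $Q_{(x,x_i)}$, and that $(x,x_i)$ avoids any prescribed $m_{n+1}$-null set. The same holds for $F\{x_i\}P_x$ and $P_{(x,x_i)}$. Also $S(c)=e^{-\xi(f)}$ for the bounded function $f=1_{(0,c]}/w$.

Thus, if $U,V$ are separated, then for a.e. $x$ every member of $\mathscr W_1$ decorrelates all bounded functions of $\Lambda_U$ and of $\Lambda_V$ under $P_x$. Lemma 1 gives independence under every $P_x^y$. Conversely, (5) gives the same property for $\mathscr W_2$ under $P_x^1$, and Lemma 1 gives independence under every $P_{x,c}$. □

The cumulant measures $K_n^y$ are the finite symmetric signed measures defined by

$$M_n^y(\mathrm dx)=\sum_\pi\prod_{I\in\pi}K^y_{|I|}(\mathrm dx_I), \tag{6}$$

where $\pi$ runs over the partitions of $\{1,\dots,n\}$. As usual, $K_n^y(f_1\otimes\dots\otimes f_n)$ is $(-1)^n$ times the derivative of $\log Z(y)$ in the directions $f_1,\dots,f_n$. The moment measures, and hence the cumulant measures, are smooth in total variation along segments. For bounded $f$ and Borel $B\subset T^n$ we therefore have

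$$\frac{\mathrm d}{\mathrm d\theta}K_n^{y+\theta f}(B)=-\int_{B\times T}f(t)\,K_{n+1}^{y+\theta f}(\mathrm dx,\mathrm dt), \tag{7}$$

since both sides are signed measures in $B$ that agree on rectangles.

Let $\mathscr Y_0\subset\mathscr Y$ be the countable set of step functions with rational values and finitely many rational breakpoints. Given any finite measure on $T$, each $y\in\mathscr Y$ is an almost everywhere limit of members of $\mathscr Y_0$ lying between two positive constants. If that measure is $m$, the measures $M_n^y$ and $K_n^y$ converge in total variation along such a sequence, by dominated convergence. We refer to this as *continuity in $y$*.

A signed measure *vanishes on* a set if its restriction to that set is zero. Call a Borel set $G\subset T^2$

- *void* if every $K_2^y$ vanishes on $G$;
- *thin* if the restriction of every $K_2^y$ to $G$ is singular with respect to $m\otimes m$.

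Fix a symmetric Borel $m\otimes m$-null set $N_0$ that carries the singular part of $m_2$. By (4), $G$ is thin if and only if $G\setminus N_0$ is void. Both properties are preserved by countable unions.

**Lemma 5.**

(i) *If $G$ is void and $i\ne j$, then $K_n^y$ vanishes on $\{(x_i,x_j)\in G\}$. If $B\times U$ is void, the restriction of $K_n^y$ to the tuples with a coordinate in $B$ does not depend on the values of $y$ on $U$.*

(ii) *If $N$ is $m\otimes m$-null and $i,j$ lie in different parts of $\pi$, the term $\pi$ of (6) vanishes on $\{(x_i,x_j)\in N\}$.*

(iii) *For disjoint $U,V$, the set $U\times V$ is void if and only if (5) holds for $n=0$. In that case $K_1^{y+u+v}-K_1^{y+u}=K_1^{y+v}-K_1^y$, and $\Lambda_U,\Lambda_V$ are independent under $P$.*

**Proof.** Repeated use of (7) gives $K_n^y(G'\times B_3\times\dots\times B_n)=0$ for Borel $G'\subset G$. With symmetry this proves the first part of (i), and the second follows from the first and (7).

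For (ii), note that $K_k^y$ is a linear combination of products of moment measures. So the one-dimensional marginals of $|K_k^y|$ are absolutely continuous with respect to $m$.

For (iii), the mixed derivative of $\log Z$ in the directions $u,v$ is $K_2^y(u\otimes v)$, which gives the equivalence. That of $K_1^y$ is $K_3^y(\,\cdot\otimes u\otimes v)$, which is zero by (i). Independence follows on letting $y\downarrow0$ in (5). □

## 4. The de Finetti measure of a process with finite range

We first show that information can be stopped only by a cut of the time axis. The reason is that a failure joins the influences on its two sides, so that a chain of failures relays influence from one end to the other. On a finite set this resembles the criterion for a multilinear polynomial to factor (Shpilka and Volkovich, 2010). Identity (8) below is of the kind used for matching polynomials by Heilmann and Lieb (1972).

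**Theorem 6.** *Disjoint Borel sets $U,V$ are separated if and only if there is a Borel set $C$, with $U\subset C\subset V^c$, such that $C\times C^c$ is thin while $C\times V$ and $C^c\times U$ are void.*

**Proof.** *Sufficiency.* The set $U\times V$ is void, so (5) holds for $n=0$. Let $n\ge1$. Call a tuple *mixed* if it has coordinates in both $C$ and $C^c$. For $x\in T^n$, let $I_0(x)$ be the set of $i$ such that $(x_i,x_j)\in N_0$ for some $x_j$ on the other side of the cut. Divide the remaining indices into $I_1(x)$ and $I_2(x)$, according as $x_i\in C$ or $x_i\in C^c$.

By Lemma 5(i) and (ii), the term $\pi$ of (6) is carried by those $x$ for which $I_0(x)$ is the union of the parts $I\in\pi$ with $x_I$ mixed. Hence, on the set where $I_0,I_1,I_2$ take given values,

$$M_n^y(\mathrm dx)=\tilde M^y(\mathrm dx_{I_0})\,M^y_{|I_1|}(\mathrm dx_{I_1})\,M^y_{|I_2|}(\mathrm dx_{I_2}).$$

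Here $\tilde M^y$ is the sum, over partitions of $I_0$, of products of cumulant measures restricted to mixed tuples.

By Lemma 5(i), adding $u$ to $y$ changes only the second factor, and adding $v$ changes only the third. So the density of $M_n^{y+u+v}$ with respect to $M_n^y$ is the product of those of $M_n^{y+u}$ and $M_n^{y+v}$. Together with (4) and the case $n=0$, this gives (5).

*Necessity.* Let $r_n$ be a symmetric density of the absolutely continuous part of $m_n$ with respect to $m^{\otimes n}$. Put $p_n^y(x)=r_n(x)Z_x(y)/Z(y)$, with value zero on the discarded set. By (5), at orders $n$ and $0$,

$$p_n^{y+u+v}\,p_n^y=p_n^{y+u}\,p_n^{y+v}\qquad m^{\otimes n}\text{-a.e.}$$

Define $k_n^y$ by $p_n^y(x)=\sum_\pi\prod_{I\in\pi}k_{|I|}^y(x_I)$. The absolutely continuous part of a product measure is the product of the absolutely continuous parts. Hence $k_n^y$ is a density of the absolutely continuous part of $K_n^y$. Set

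$$\Gamma=\{(s,t):k_2^y(s,t)\ne0\text{ for some }y\in\mathscr Y_0\},$$

$$U^*=\{t:k_1^{y+u}(t)\ne k_1^y(t)\text{ for some }y\in\mathscr Y_0,\ u\in1_U\mathscr Y_0\},$$

and define $V^*$ likewise. By continuity in $y$, the set $\Gamma^c$ is thin. By continuity and (7), the sets $(U^*)^c\times U$ and $(V^*)^c\times V$ are void.

Write $\Gamma_t$ for a section of $\Gamma$, and define

$$L_1=U^*,\qquad L_{j+1}=\{t\notin L_1\cup\dots\cup L_j:\ m(\Gamma_t\cap L_j)>0\},\qquad L=\bigcup_jL_j.$$

We claim that $m(L\cap V^*)=0$. Otherwise, let $n$ be the least index with $m(L_n\cap V^*)>0$. Let $X$ be the set of $x\in L_1\times\dots\times L_n$ such that $x_n\in V^*$ and all consecutive pairs $(x_j,x_{j+1})$ belong to $\Gamma$. Choosing the coordinates from last to first shows that $m^{\otimes n}(X)>0$. For a.e. $x\in X$, no nonconsecutive pair belongs to $\Gamma$, only $x_1$ belongs to $U^*$, and only $x_n$ belongs to $V^*$.

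The following statements hold for a.e. $x\in X$, simultaneously for all $y\in\mathscr Y_0$, $u\in1_U\mathscr Y_0$ and $v\in1_V\mathscr Y_0$. By Lemma 5(i), only partitions into singletons and consecutive pairs contribute to $p_n(x)$ at $y$, $y+u$, $y+v$ and $y+u+v$. With $a_j=k_1^y(x_j)$ and $b_j=k_2^y(x_j,x_{j+1})$, this means that $p_n^y(x)=R_n$, where

$$R_0=1,\qquad R_1=a_1,\qquad R_j=a_jR_{j-1}+b_{j-1}R_{j-2}.$$

By Lemma 5(i) again, adding $u$ changes only $a_1$, say by $\delta$, and adding $v$ changes only $a_n$, say by $\delta'$. Adding both makes both changes; for $n=1$ this is Lemma 5(iii).

Let $\tilde R_j$ be the sequence obtained with $a_1+\delta$ in place of $a_1$. Then

$$p_n^{y+u}=\tilde R_n,\qquad p_n^{y+v}=R_n+\delta'R_{n-1},\qquad p_n^{y+u+v}=\tilde R_n+\delta'\tilde R_{n-1}.$$

The numbers $\omega_j=\tilde R_{j-1}R_j-\tilde R_jR_{j-1}$ satisfy $\omega_1=-\delta$ and $\omega_j=-b_{j-1}\omega_{j-1}$. Consequently

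$$0=p_n^{y+u+v}p_n^y-p_n^{y+u}p_n^{y+v}=\delta'\omega_n=(-1)^n\,\delta\,\delta'\,b_1\cdots b_{n-1}. \tag{8}$$

Fix one such $x$. By the definition of $X$, we can choose $u$ and $v$ so that no factor on the right of (8) vanishes identically as a function of $y\in\mathscr Y_0$. Each factor is analytic along closed segments. If two such functions are nonzero at $y_0\in\mathscr Y_0$ and $y_1\in\mathscr Y_0$ respectively, each has finitely many zeros on the segment from $y_0$ to $y_1$. Their product is then nonzero at a rational point of that segment, which belongs to $\mathscr Y_0$. By induction the product in (8) is nonzero for some $y\in\mathscr Y_0$. This contradiction proves the claim.

By construction $\Gamma\cap(L\times L^c)$ is null, so $L\times L^c$ is thin. The set $L^c\times U$ is void because $U^*\subset L$, and $L\times V$ is void by the claim.

Finally, put $U'=U\setminus U^*$ and $V'=V\setminus V^*$. Since $U'\times U'$ is void, $\xi$ is nonrandom on $U'$, and so $U'\times T$ is void. The same holds for $V'$. The set $C=(L\cup U)\setminus V$ differs from $L$ only within $U'\cup V'$ and an $m$-null set. It therefore has the required properties. □

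We next describe what can cross a cut. Let $B_1,B_2,\dots$ be a countable, possibly empty, family of disjoint Borel sets, and put $D=\bigcup_kB_k\times B_k$. A *cluster representation with blocks $B_k$* is an identity in law

$$\Lambda=\Lambda_0+\sum_{k\ge1}\Lambda_k+\int\mu\,\Pi(\mathrm d\mu) \tag{9}$$

with the following properties.

- The measure $\Lambda_0$ is nonrandom, and $\Lambda_k$ is a random measure carried by $B_k$.
- $\Pi$ is a Poisson process of nonzero measures, the *clusters*, with sigma-finite intensity $\nu$.
- $\Pi,\Lambda_1,\Lambda_2,\dots$ are independent.
- Off $D$, the measure $\nu_2=\int\mu\otimes\mu\;\nu(\mathrm d\mu)$ is singular with respect to $m\otimes m$.

The last condition says that when two failures not in a common block come from the same cluster, their ages reveal it. Two failures at exactly the same age are the familiar instance.

**Lemma 7.** *There is a cluster representation with blocks $B_k$ if and only if $D^c$ is thin. In that case a Borel subset of $D^c$ is void if and only if it is $\nu_2$-null.*

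**Proof.** Given (9), the terms remain independent under $P^y$, and $\Pi$ is Poisson with intensity $e^{-\mu(wy)}\nu(\mathrm d\mu)$. Hence

$$K_2^y(\mathrm ds,\mathrm dt)=w(s)w(t)\int e^{-\mu(wy)}\mu(\mathrm ds)\mu(\mathrm dt)\,\nu(\mathrm d\mu)\qquad\text{on }D^c.$$

This proves necessity and the last assertion.

Suppose now that $D^c$ is thin. It suffices to represent $\xi$ and then divide by $w$. Remove from $N_0\setminus D$ the pairs with a coordinate in the $m$-null set $\{s:m((N_0)_s)>0\}$, and call the result $N$. Then $N$ is symmetric, all its sections $N_s$ are $m$-null, and $(D\cup N)^c$ is void. For $(s,t)\in N$ write $H=N_s\cup N_t$.

*Step 1: a Palm identity.* If $(s,t)\in N$ and both $(s,z)$ and $(t,z)$ lie in $D\cup N$, then $z\in H$, because they cannot both lie in $D$. By Lemma 5(i), the restriction of $K_3^y$ to $N\times T$ is thus carried by $\{z\in H\}$. On $N$ we have $K_2^y=M_2^y$, so (4) and (7) give

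$$K_3^y(\mathrm ds,\mathrm dt,\mathrm dz)=M_2^y(\mathrm ds,\mathrm dt)\,\big\{E^y_{s,t}\xi(\mathrm dz)-E^y\xi(\mathrm dz)\big\}\qquad\text{on }N\times T.$$

For $m_2$-a.e. $(s,t)\in N$, the two mean measures in braces therefore agree off $H$, for all $y\in\mathscr Y_0$. Approximation almost everywhere with respect to $m+E^1_{s,t}\xi$ extends this to all $y\in\mathscr Y$. So $Z_{s,t}(y)/Z(y)$ depends only on the values of $y$ on $H$. Since $m(H)=0$, $Z(y)$ depends only on its values off $H$. For bounded $u,v\ge0$ carried by $H$ and $H^c$ we obtain

$$Z_{s,t}(1+u+v)=Z_{s,t}(1+u)\,Z(1+v)/Z(1).$$

Thus, under $P^1_{s,t}$, the measure $\xi-\xi_H$ is independent of $\xi_H$ and has the law of $\xi$ under $P^1$. Remove the weight $e^{-\xi(T)}$, which factorizes over $H$ and $H^c$, and use (3). For every measurable $\Psi\ge0$ this yields

$$E\int_N\Psi(\xi_H,\xi-\xi_H)\,\xi(\mathrm ds)\xi(\mathrm dt)=E\int_N\Psi(\xi_H,\xi')\,\xi(\mathrm ds)\xi(\mathrm dt), \tag{10}$$

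where $\xi'$ is an independent copy of $\xi$.

*Step 2: the clusters.* We use the connected components of the graph $N$ in the measure-theoretic sense (compare Janson, 2008). Given $\xi$, call a Borel set $A$ *saturated* if $\xi\otimes\xi(N\cap(A\times A^c))=0$. These sets form a sigma-field; let $A_1,A_2,\dots$ be its $\xi$-atoms. What remains of $T$ can be cut into saturated sets of arbitrarily small mass. Hence $\xi\otimes\xi$-almost every pair of $N$ lies within a single $A_j$. Put $\kappa(\mu)=\mu\otimes\mu(N)$, and let the $\mu_j$ be those restrictions $\xi_{A_j}$ for which $\kappa>0$.

For almost every $(s,t)\in N\cap A_j^2$, Fubini's theorem gives $\xi(H)>0$ and $\xi(H\setminus A_j)=0$. Take $\Psi(\mu,\eta)=\mu\otimes\eta(N)$ in (10). The right side is zero, because the sections of $N$ are $m$-null. So, almost surely and for almost every such pair, $H$ is saturated, and consequently $\xi_H=\mu_j$. It follows that

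$$\Pi=\sum_j\delta_{\mu_j}=\int_N\frac{\delta_{\xi_H}}{\kappa(\xi_H)}\,\xi(\mathrm ds)\xi(\mathrm dt)\qquad\text{and}\qquad\xi^\circ=\xi-\sum_j\mu_j$$

are measurable functions of $\xi$. Subtracting $\mu_j$ from $\xi$ deletes that point of $\Pi$ and leaves $\xi^\circ$ unchanged.

Let $\nu=E\Pi$. The choice $\Psi=e^{-\mu(T)-\eta(T)}$ in (10) shows that $\int\kappa(\mu)e^{-\mu(T)}\nu(\mathrm d\mu)<\infty$, so $\nu$ is sigma-finite. For a measurable set $G$ of measures and $f\ge0$, the choice $\Psi=1_G(\eta^\circ)f(\mu,\Pi(\eta)+\delta_\mu)/\kappa(\mu)$ gives

$$E\Big[1_G(\xi^\circ)\int f(\mu,\Pi)\,\Pi(\mathrm d\mu)\Big]=\int E\big[1_G(\xi^\circ)f(\mu,\Pi+\delta_\mu)\big]\,\nu(\mathrm d\mu).$$

By Mecke's theorem, this identity without the indicator, for all $f\ge0$, characterizes the Poisson process of sigma-finite intensity $\nu$ (Last and Penrose, 2017, Theorem 4.1). Applying it conditionally on $\{\xi^\circ\in G\}$, we conclude that $\Pi$ is Poisson and independent of $\xi^\circ$.

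*Step 3: the remainder.* On the set of $(s,t,z,z')$ with $(s,t)\in N$ and $z,z'\in H$, pairs of $N$ connect all four coordinates. There $M_4^1=K_4^1$ by Lemma 5(ii), and so $(z,z')\in D\cup N$ almost everywhere by Lemma 5(i). Hence $\nu_2$ is carried by $D\cup N$, which is the singularity condition.

Under $P^y$, the covariance measure $K_2^y$ is the sum of those of $\xi^\circ$ and $\sum_j\mu_j$. That of $\xi^\circ$ is therefore carried by $D\cup N$. It vanishes on $N$, since $\kappa(\xi^\circ)=0$ and $N$ is $m\otimes m$-null. So it is carried by $D$, for every $y$. As in Lemma 5(iii), the restrictions of $\xi^\circ$ to $B_k$ and $B_k^c$ are independent for each $k$. Off the blocks, $\xi^\circ$ has variance zero under $P^1$ and is nonrandom. This gives (9). □

We can now state the main result.

**Theorem 8.** *Let $\{\tau_n\}$ be exchangeable, with $S(t)>0$ for all $t$ almost surely, and let $h\ge0$. The process has range $h$ if and only if there are a cluster representation (9) and a Borel function $\phi:T\to[0,\infty)$, constant on each block, such that the intervals $J(s)=[\phi(s),\phi(s)+h]$ satisfy*

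$$s\in J(s)\ \text{ for all }s,\qquad t\in J(s)\ \text{ for }\nu_2\text{-a.e. }(s,t).$$

*In particular, the process has finite range if and only if it has a cluster representation whose blocks and clusters have uniformly bounded diameter.*

**Proof.** Suppose the range is $h$. For each rational $a>0$, Lemma 2 and Theorem 6 give a set $C_a$ with $(0,a]\subset C_a\subset(0,a+h]$, such that $C_a\times C_a^c$ is thin while $C_a\times(a+h,\infty)$ and $C_a^c\times(0,a]$ are void. Define

$$\phi(s)=\inf\{a:s\in C_a\}.$$

Then $s-h\le\phi(s)\le s$, that is, $s\in J(s)$.

If $\phi(s)<\phi(t)$, then $(s,t)\in C_a\times C_a^c$ for some $a$. So $\{\phi(s)\ne\phi(t)\}$ is thin. Take as blocks the level sets of $\phi$ of positive $m$-measure. The set $\{\phi(s)=\phi(t)\}\setminus D$ is $m\otimes m$-null. Hence $D^c$ is thin, and Lemma 7 provides the representation.

If $t<\phi(s)$, then $(s,t)\in C_a^c\times(0,a]$ for some $a$. If $t>\phi(s)+h$, then $(s,t)\in C_a\times(a+h,\infty)$ for some $a$. Thus $\{t\notin J(s)\}$ is void. It is disjoint from $D$, so it is $\nu_2$-null.

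Conversely, given the representation and $a>0$, put $C=\{\phi\le a\}$. Then $(0,a]\subset C\subset(0,a+h]$. By Lemma 7, the set $C\times C^c\subset D^c$ is thin. The sets $C\times(a+h,\infty)$ and $C^c\times(0,a]$ are contained in $\{t\notin J(s)\}$, which is void by the same lemma. Theorem 6 and Lemma 2 show that the range is $h$.

For the last assertion, the displayed conditions bound by $h$ the diameters of the blocks and of the supports of $\nu$-almost all clusters. Conversely, suppose these diameters are at most $d$. Take $\phi=(\inf B_k-d)^+$ on $B_k$ and $\phi(s)=(s-d)^+$ off the blocks. The conditions then hold with $h=3d$. □

When $h=0$, blocks are points and clusters are single atoms, and (9) is Kingman's representation of a completely random measure. In general the blocks are level sets of one function. This is the device by which Muliere et al. (2003) let different holding times share a successor urn. For clocks with densities it turns out to be the only possibility.

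**Corollary 9.** *Suppose that $F$ almost surely has a Lebesgue density.*

(i) *Disjoint Borel sets $U,V$ are separated if and only if $\Lambda_C$ and $\Lambda_{C^c}$ are independent for some Borel $C$ with $U\subset C\subset V^c$.*

(ii) *The process has range $h>0$ if and only if $T$ has a countable Borel partition into sets of diameter at most $h$ on which the restrictions of $\Lambda$ are independent.*

(iii) *If $\Lambda$ has a continuous density $\lambda$ and no $\lambda(t)$ is almost surely constant, then no two intervals of positive length are separated. If moreover $\lambda$ is strictly positive, the same is true when the prior is replaced by almost any posterior.*

**Proof.** Here $F\ll m$ almost surely. So $m_2\ll m\otimes m$, and thin sets are void. By Lemma 5(iii), $C\times C^c$ is void exactly when $\Lambda_C$ and $\Lambda_{C^c}$ are independent. Thus (i) is Theorem 6.

In (ii), if the range is $h$, Lemma 7 gives $\nu_2(D^c)=0$, so each cluster lies in one block. The restrictions of $\Lambda$ to the blocks are then independent. On the rest of $T$, which we cut into small pieces, $\Lambda$ is nonrandom. For the converse take $\nu=0$ and $\phi=\inf B_k$ on $B_k$.

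In (iii), suppose that $C$ is as in (i) for two such intervals. The supports of Lebesgue measure on $C$ and on $C^c$ are nonempty closed sets covering $T$, so they share a point $t$. By continuity, $\lambda(t)$ is a function of $\Lambda_C$ and also of $\Lambda_{C^c}$. It is therefore constant, a contradiction. If $\lambda>0$, the likelihood is positive, so almost every posterior is equivalent to the prior and inherits the hypotheses. □

Part (iii) shows that, for such positive hazard rates, it does not help to let the window depend on the data. Whatever has been observed, no two intervals stay independent under all further observations.

Call the process *homogeneous* if $\Lambda(r+\cdot)$ has the law of $\Lambda$ for every $r>0$.

**Corollary 10.** *A homogeneous process has finite range if and only if, in law,*

$$\Lambda(\mathrm dt)=\theta\,\mathrm dt+\int\mu(\mathrm dt)\,\Pi(\mathrm d\mu),$$

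*where $\theta\ge0$ is a constant, $\Pi$ is a Poisson process of clusters of uniformly bounded diameter, and $\nu_2$ is singular with respect to planar Lebesgue measure. If a homogeneous process has finite range and $F$ almost surely has a density, the $\tau_n$ are independent and exponential with a nonrandom rate.*

**Proof.** For Borel $B$ we have $\int_0^\infty\Lambda(B+r)\,\mathrm dr=\int|B\cap(0,t)|\,\Lambda(\mathrm dt)$. Since $\Lambda$ has unbounded support, this vanishes exactly when $B$ is Lebesgue null. By homogeneity, $m$ is thus equivalent to Lebesgue measure. Sufficiency now follows from Theorem 8.

Suppose the range is $h$, and take the representation of Theorem 8. Shifting it by $r>0$ gives another cluster representation of $\Lambda$, with blocks $(B_k-r)\cap T$. By Lemma 7, the complement of

$$D_\infty=\{(s,t):(s+r,t+r)\in D\text{ for all rational }r>0\}$$

is thin.

For $d>0$, the set $\{s:(s,s+d)\in D_\infty\}$ is stable under positive rational shifts. If it had positive measure, Lebesgue's density theorem would make it contain almost all of a half-line. For some $s$, all the points $s+1+jd$, $j\ge0$, would then lie in one block, which is impossible. So $D_\infty$ is null and $T^2$ is thin.

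Lemma 7 now gives a representation without blocks. The set $\{|s-t|>h\}$ is void by the proof of Theorem 8, so the clusters have diameter at most $h$. They are singular measures because $\nu_2$ is singular, whereas $\Lambda_0\ll m$. Hence $\Lambda_0$ is the absolutely continuous part of $\Lambda$, and by homogeneity it equals $\theta\,\mathrm dt$. If $F$ has a density, there are no clusters. □

## 5. Examples and concluding remarks

### 5.1. A homogeneous process without ties

Let $\sigma$ be the law of $\sum_{j\ge1}3\varepsilon_j4^{-j}$, where the $\varepsilon_j$ are independent fair bits, and let $\Sigma\subset[0,1]$ be its support. The difference set $\Sigma-\Sigma$ is covered by $3^k$ intervals of length $2\cdot4^{-k}$, so it is Lebesgue null.

For constants $\alpha,\beta>0$, let $(\zeta_j,z_j)$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\alpha z^{-1}e^{-\beta z}\,\mathrm d\zeta\,\mathrm dz$. Let $\Lambda$ be the restriction to $T$ of

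$$\sum_jz_j\,\sigma(\cdot-\zeta_j).$$

This is a gamma mixture in the manner of Dykstra and Laud (1981) and Lo and Weng (1989), but with a singular kernel. It is homogeneous, and it has no atoms, so the $\tau_n$ have no ties. The measure $\nu_2$ is carried by $\{t-s\in\Sigma-\Sigma\}$. By Theorem 8, with $\phi(s)=(s-1)^+$, the process has range $2$.

To write the predictive rule, extend $Y$ by zero to $(-\infty,0]$ and put

$$\beta_*(\zeta)=\beta+\int Y(\zeta+r)\,\sigma(\mathrm dr),\qquad\sigma_t(\zeta)=\sigma\{r:0<\zeta+r\le t\}.$$

By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the probability element of the record is

$$\exp\Big\{-\alpha\int\log\frac{\beta_*(\zeta)}{\beta}\,\mathrm d\zeta\Big\}\sum_\pi\prod_{I\in\pi}\alpha\,(|I|-1)!\int\beta_*(\zeta)^{-|I|}\prod_{i\in I}\sigma(\mathrm dx_i-\zeta)\,\mathrm d\zeta.$$

Call two failures *relatives* if their difference lies in $\Sigma-\Sigma$. The term $\pi$ is carried by the records in which two failures are relatives exactly when they lie in the same part of $\pi$. So the data identify the partition. For a class $I$ of relatives, let $\gamma_I$ be the conditional law of $\zeta$ given $x_I$ under $\mathrm d\zeta\prod_{i\in I}\sigma(\mathrm dx_i-\zeta)$. Adding a unit censored at $t$ and taking the ratio gives

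$$E_{x,c}S(t)=\exp\Big\{-\alpha\int\log\Big(1+\frac{\sigma_t}{\beta_*}\Big)\mathrm d\zeta\Big\}\prod_I\frac{\int(\beta_*+\sigma_t)^{-|I|}\,\mathrm d\gamma_I}{\int\beta_*^{-|I|}\,\mathrm d\gamma_I}.$$

This has the product form of the beta-Stacy prediction, with classes of relatives in the place of ties.

If $\sigma$ is replaced by the uniform law on $[0,1]$, regions more than one unit apart are still independent under the prior. Yet, by Corollary 10, the process then has no finite range.

### 5.2. Several clocks

A semi-Markov model has one clock for each state of a finite set $\mathscr L$. Let the holding times be partially exchangeable, with random laws $F^i$ that may now be dependent and whose survival functions never vanish. Allow a record to contain any numbers of complete and censored holding times from each state.

Take $T=\mathscr L\times(0,\infty)$, and let $F$ be the average of the $F^i$, each placed on its own half-line. This only multiplies $\rho$ in (1) by a constant. Section 3, Theorem 6 and Corollary 9(i) hold with the same proofs, survival functions and step functions being taken on each half-line.

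Suppose each clock has a continuous hazard rate whose value at every age is nondegenerate. By the argument for Corollary 9(iii), a cut cannot divide a clock into two parts of positive length. Two clocks are therefore separated if and only if $\mathscr L$ splits into two independent groups, one containing each. In particular, if clock $1$ exchanges information with clocks $0$ and $2$, then clocks $0$ and $2$ exchange information too. Such clocks cannot be made to borrow strength from neighbouring states only.

### 5.3. The role of censoring

Let $\theta_0,\theta_1,\dots$ be independent and uniform on $(0,1)$. Let $F$ give mass $2^{-k-1}$ to $(k,k+1]$. Divide this mass among the four quarters of the interval in the proportions

$$\theta_k\theta_{k+1},\qquad\theta_k(1-\theta_{k+1}),\qquad(1-\theta_k)\theta_{k+1},\qquad(1-\theta_k)(1-\theta_{k+1}),$$

and spread it uniformly within each quarter. Given complete observations, the $\theta_k$ remain independent, and $\theta_k$ is updated only by the failures in $(k-1,k+1]$. So (2) holds with $h=2$ for all uncensored records.

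On the first quarter of $(k,k+1]$, however, the hazard rate is a strictly increasing function of $\theta_k\theta_{k+1}$, and consecutive products of this kind are dependent. Any partition with independent restrictions therefore has an unbounded cell. By Corollary 9(ii), the process has no finite range. Thus Theorem 8 would be false if (2) were required only of uncensored records.

Censoring is unavoidable when processes are observed for a finite time, since the last holding time of each is incomplete. In that setting one may ask three things of an exchangeable clock that learns: finite range, homogeneity in time, and a density for $F$. Any two can be had, as shown by the Cantor mixture, the uniform mixture and independent blocks. By Corollary 10, the three together cannot.
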